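# Keyword Spotting and Decoding with Smooth Frame-Additive Segment Scores: Inverse-Polynomial Precision in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies keyword spotting and decoding when the score of a frame depends on the hypothesized segment that contains it, as in length-normalized confidence measures and trajectory models. Dynamic programming then examines up to order $N^2$ segments in an utterance of $N$ frames. We show that this can be avoided whenever the segment score is a sum of frame scores that vary smoothly with the relative position of the frame and with the segment length. For every fixed $\varepsilon>0$, and for scores whose values and scaled derivatives are polynomially bounded, a deterministic one-pass algorithm uses $O(N^{1+\varepsilon})$ real operations per segment model. It returns a segmentation of optimal score and the total log-likelihood, both up to any prescribed inverse-polynomial additive error. No convexity or statistical assumption is made. The main tool is a search structure for sums $A_b(t)+Z(b)$, where the $A_b$ are stored polynomials and $Z$ is a query polynomial, all of any fixed degree. Allowing one jump in the frame scores makes decoding at least as hard as $(\min,+)$-convolution. The results are asymptotic, with large constants.

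## 1 Introduction

This paper is concerned with the cost of *keyword spotting (KWS)* and decoding under scores for which the Viterbi recursion is not valid. Silaghi and Bourlard [18] met this difficulty when they replaced filler models by length-normalized posteriors. For the average posterior over a keyword, they proposed Iterating Viterbi Decoding (IVD), later related to fractional programming [17]. For the more accurate double normalization of [2], they gave a one-pass search with safe pruning rules. They obtained no subquadratic worst-case bound for either method. Their wider aim was to optimize more elaborate scores directly, over all begin/endpoints, at a cost close to that of Viterbi decoding.

The same obstacle is central to segment models [14], such as the polynomial trajectory models introduced for word spotting in [4]. The score of one segment can be computed recursively [10], but the standard exact search still considers $ND$ segments, where $D\le N$ is the maximum duration. This remains so in recent systems for semi-Markov inference [8] and length-normalized alignment [15].

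Faster algorithms are known under special conditions: a Monge inequality [1, 9], a single average [3], disjoint averages of one sequence [11], or a polynomial cost that depends only on the duration [6]. Polynomial scores can also be searched by halfspace queries [12, 13], but the resulting exponent tends to 2 as the degree grows. We know of no earlier almost linear worst-case bound even for Gaussian trajectories with a quadratic mean.

Here we give one algorithm for all scores that are sums of *smooth* frame scores, in the sense of Section 2. If the frame scores have size $W$ and the additive error allowed per segment is $\eta$, the amortized cost per frame and per model is

$$O\big((DW/\eta)^{\varepsilon}\big)\qquad\text{for every fixed }\varepsilon>0 .$$

This holds for both the best path and the sum over paths (Theorems 2 and 3). The algorithm rests on:

1. A decomposition of the begin/endpoint pairs into squares on which each frame score is nearly polynomial. This idea comes from the fast multipole method [5], and solving a recursion block by block is standard [9].
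2. A new search procedure, *Iterated Polynomial Refinement (IPR)*, for the problem that remains in each square.

The second step builds on a familiar principle: curves that cross only a few times have simple envelopes, which permits fast queries against a *fixed* planar point set [16]. In our problem the points move with the ending time, and handling this motion is the main difficulty. All proofs are self-contained and are collected in the Appendix.

## 2 Smooth segment scores

Let $x_1,\dots,x_N$ be the acoustic vectors. For integers $0\le b<e$, the segment $(b,e]$ consists of frames $b+1,\dots,e$. It is *allowed* if $D_0\le e-b\le D$, for given integers $1\le D_0\le D$. Its cost is

$$C(b,e)=\sum_{n=b+1}^{e}\varphi_n\Big(\frac{n-b-1/2}{e-b},\;e-b\Big). \tag{1}$$

Thus $\varphi_n(u,\ell)$ is the cost of frame $n$ at relative position $u$ in a segment of length $\ell$.

Fix positive constants $c_0=1,c_1,c_2,\dots$ For $W\ge1$, we call the model **$W$-smooth** if every $\varphi_n$ is infinitely differentiable on $[0,1]\times[1,2D]$ and

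$$\big|\partial_u^i\partial_\ell^j\varphi_n(u,\ell)\big|\le c_{i+j}\,W\,\ell^{-j}\qquad(i,j\ge0). \tag{2}$$

Nothing is assumed about how $\varphi_n$ varies with $n$. The class contains the following examples and their finite sums.

- **Normalized posteriors.** For phone $q_j$ of a keyword with $J$ phones, $\varphi_n=-\log P(q_j|x_n)/(J\ell)$ gives the double normalization of [2, 18]. Here $W$ bounds the absolute log posteriors. One may replace $1/\ell$ by $w(u)\ell^{-\alpha}$, for any fixed smooth weight $w$ and exponent $\alpha\ge0$.
- **Trajectory models.** Here $\varphi_n$ is the negative log density of $x_n$ under a Gaussian whose mean and positive definite covariance are fixed smooth functions of $u$. One can take $W=O(1+\max_n\|x_n\|^2)$.
- **Duration models.** A Gaussian, Gamma or log-normal duration density $f$ corresponds to $\varphi_n=-\ell^{-1}\log f(\ell)$.
- **Neural scores.** Here $\varphi_n$ is the output of a fixed network with smooth activations on the input $(x_n,u,1/\ell)$, where $x_n$ lies in a fixed bounded set.

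We count arithmetic operations on reals, comparisons, $\exp$, $\log$ and evaluations of $\varphi_n$ at unit cost. Constants in $O(\cdot)$ may depend on the parameters declared fixed.

## 3 Segmental dynamic programming

Let $a_b\in\mathbb R\cup\{+\infty\}$ be the cost of entering the model at boundary $b$. Decoding and likelihood computation require

$$V(e)=\min_b\,\{a_b+C(b,e)\},\qquad V_\Sigma(e)=-\log\sum_b\exp\big(-a_b-C(b,e)\big), \tag{3}$$

where $b$ ranges over the starts of allowed segments ending at $e$. The value $a_b$ may depend on earlier outputs, and is supplied only after frame $b$ has been processed.

A start cannot simply be discarded when it falls behind, because moving $e$ changes the cost of every frame already seen. However, cut the sum (1) at a fixed frame between $b$ and $e$. The first part is irregular in $b$ but smooth in $e$. The second is irregular in $e$ but smooth in $b$. This suggests the following problem.

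We are given a set of *starts* $B\subseteq\{0,\dots,m-1\}$ and, for each $b\in B$, a polynomial $A_b$ of degree less than $d$ with $|A_b|\le H$ on $[0,m]$. A *query* is an integer $t\in[0,m)$ together with an arbitrary polynomial $Z$ of degree less than $d$. It defines

$$F(b)=A_b(t)+Z(b). \tag{4}$$

For a tolerance $0<\Delta\le H$, a start is *competitive* if $F(b)\le\min_BF+\Delta$. We want to locate all competitive starts without scanning $B$.

## 4 Iterated Polynomial Refinement (IPR)

### 4.1 IPR: General description

IPR approximates $A_b(t)$ on groups of starts by polynomials $G(b,t)$ of degree less than $d$ in each variable. Once the error is small, searching a group amounts to minimizing a polynomial in $b$.

Fix $d\ge2$ and $0<\varepsilon\le1$. We choose the following constants, in this order:

$$
\begin{gathered}
\theta=\varepsilon/3,\qquad K=\lceil d/\theta\rceil,\qquad r=\lceil(6K)^{1/\theta}\rceil,\qquad \mu=d^2r^d,\\
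\Lambda_0=r^d(10\mu^2+1)^d,\qquad \Lambda=(K\Lambda_0)^d,\qquad \Gamma=\lceil(3\Lambda)^{1/\theta}\rceil,\qquad \kappa=5\mu\Gamma .
\end{gathered}
$$

Put $L=\lceil\log_r m\rceil$. All subdivisions below are into equal half-open real intervals.

Let $T\subseteq[0,m)$ be an interval of times. Divide it into $r$ *strips*, and more finely into $\mu\kappa$ *windows*. A *panel* is a set of $K$ windows lying in distinct, pairwise non-adjacent strips. Fix a panel $T_1,\dots,T_K$, with midpoints $t_1,\dots,t_K$.

**The tree of a panel.** A node is a tuple $(S,I,G,M)$, where $S$ is a nonempty set of starts in the interval $I$, and

$$|A_b(t)-G(b,t)|\le M\qquad(b\in S,\ t\in T). \tag{5}$$

The root holds all the starts given to the tree, with $I=[0,m)$, $G=0$ and $M=H$. A node is a leaf if $M<\kappa\Delta$ or $|I|\le1$. In the latter case $S$ has one element $b_0$, and we replace $G$ by $A_{b_0}(t)$. Every other node is processed as follows.

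1. Put $\tau=M/\kappa$, so that $\tau\ge\Delta$. Divide $I$ into $r$ *parts*. For each $k\le K$ and $b\in S$, let $h_k(b)$ be $A_b(t_k)-G(b,t_k)$ rounded to the nearest multiple of $\tau$.

2. Choose $d$ points of $I$ with spacing $|I|/d$. A *grid polynomial* has degree less than $d$ and takes values in $(\tau/\mu)\mathbb Z$ at these points. A grid polynomial $Q$ is a ***$k$-floor*** if
   - $Q(b)\le h_k(b)+\tau$ for all $b\in S$, and
   - at least $2d-1$ parts contain some $b\in S$ with $Q(b)\ge h_k(b)-4\tau$.

   A start $b$ is *$k$-supported* if $|h_k(b)-Q(b)|\le4\tau$ for some $k$-floor $Q$.

3. *(Refine.)* If $b$ is $k$-supported for at least $d$ indices, choose $d$ of them, $k_1,\dots,k_d$, with supporting floors $Q_1,\dots,Q_d$. Send $b$ to the *refined child* with interval $I$, bound $M/\Gamma$ and polynomial
$$G'(\beta,t)=G(\beta,t)+\sum_{i=1}^dQ_i(\beta)\prod_{j\ne i}\frac{t-t_{k_j}}{t_{k_i}-t_{k_j}} .$$
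Starts that make the same choices share a child.

4. *(Split.)* Otherwise send $b$ to the *split child* whose interval is the part containing $b$, with $G$ and $M$ unchanged. Give $b$ one *$k$-charge* for each $k$ for which it is $k$-supported.

Each start follows one path to a leaf. It is **served** in window $T_k$ if it receives at most $\theta L$ $k$-charges on this path. A path has at most $L$ splits, so a start receives at most $(d-1)L\le K\theta L$ charges in all. Hence *every start in the tree is served in at least one window of the panel.*

**The search.** Consider a query with $t\in T_k$. At an internal node put

$$P(b)=G(b,t)+Z(b),\qquad f(b)=h_k(b)+P(b).$$

A part is *live* if it contains some $b\in S$ with $f(b)\le\min_Sf+3\tau$. We run Algorithm 1 from the root with $s=0$.

```
procedure Search(node, s)
    if node is a leaf then report it and return
    for all refined children v do Search(v, s)
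    if at most 2d-2 parts are live then            (narrow node)
        for all split children v in live parts do Search(v, s)
    else if s+1 <= θL then                         (wide node)
        for all split children v do Search(v, s+1)
end.
```

Algorithm 1: *Searching the tree of a panel*

**Covering all times.** Starting with $T=[0,m)$ and all of $B$, we proceed recursively. Empty sets of starts are skipped.

1. Give each start a set $U_b$ of pending windows, initially all the windows of $T$.
2. Go through all panels in a fixed order. For each, build its tree on the starts whose current $U_b$ contains the panel. Remove from these $U_b$ the windows in which $b$ is served. This tree *owns* $b$ for those windows.
3. Pass $b$ to the recursive construction of every strip that still contains a window of $U_b$. Cancel its ownerships from step 2 for the windows of these strips.

The recursion stops when $|T|\le1$. If $T$ then contains an integer $t_1$, we build a *terminal tree* for the single window $\{t_1\}$, and require (5) only at $t_1$. In this tree, a start supported by one floor $Q$ is refined at once, with $G'=G+Q$. No charges arise, and the tree owns all its starts.

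### 4.2 IPR: Correctness and cost

We first record a standard interpolation estimate.

**Lemma 1** *Let $P$ have degree less than $d$. Suppose that $|P|\le\tau$ at $d$ points of an interval of length $\lambda$, pairwise at least $\lambda/r$ apart. Then $|P|\le\mu\tau$ and $|P'|\le\mu\tau/\lambda$ on that interval.*

The key to the method is that the number of floors does not depend on the gain in precision $\Gamma$.

**Lemma 2** *At an internal node there are at most $\Lambda_0$ $k$-floors for each $k$, and hence at most $\Lambda$ refined children. All children satisfy (5). The node can be processed in $O(|S|)$ operations.*

We can therefore afford to enter every refined child. Wide nodes are expensive, but a competitive start that is split at a wide node has been charged there.

**Lemma 3** *For a query with $t\in T_k$, Algorithm 1 reports the leaf of every competitive start that is served in $T_k$.*

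**Lemma 4** *After $O(|S|)$ further preprocessing at each node, Algorithm 1 takes $O\big(m^{2\theta}(H/\Delta)^\theta\log 2m\big)$ operations.*

Combining the trees gives the search structure.

**Theorem 1** *Fix $d\ge2$ and $0<\varepsilon\le1$. Given $B$, $(A_b)$, $H$ and $\Delta$ as in Section 3, one can build in $O(|B|(mH/\Delta)^\varepsilon)$ operations and space a family of sorted sets $S\subseteq B$, each with a polynomial $G_S$ of degree less than $d$ in each variable. For any query $(t,Z)$, one can then find in $O((mH/\Delta)^\varepsilon)$ operations pointers to disjoint members of the family such that*

1. *their union contains every competitive start;*
2. *$|A_b(t)-G_S(b,t)|\le\kappa\Delta$ for each of these sets $S$ and each $b\in S$.*

### 4.3 Generalization to likelihoods

Since the sets are disjoint, they can be used for sums as well as minima.

**Lemma 5** *Fix $d\ge2$ and $\varepsilon>0$, and let $0<\eta\le1\le H$. After $O(|B|(mH/\eta)^\varepsilon)$ preprocessing, each query (4) can be answered in $O((mH/\eta)^\varepsilon)$ operations by a start $b$ with $F(b)\le\min_BF+\eta$ and a number within $\eta$ of $-\log\sum_{b\in B}\exp(-F(b))$.*

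## 5 One-pass decoding

### 5.1 General description

We return to (3), for a $W$-smooth model, a precision $0<\eta\le1$ and a fixed $0<\varepsilon\le1$. Put

$$R=2DW/\eta,\qquad d=\lceil4/\varepsilon\rceil,\qquad g=\lceil c_*R^{1/d}\rceil,$$

where $c_*\ge2$ is a sufficiently large constant.

A *square* is a set $[b_0,b_0+w)\times[e_0,e_0+w)$, where $w$ is a power of two and $b_0<e_0$ are nonnegative multiples of $w$. It is *good* if $w=1$ or $e_0-b_0\ge(g+1)w$. The maximal good squares partition the integer pairs $0\le b<e$. We keep those that contain an allowed pair.

**Lemma 6** *In a kept square of side $w>1$ there are polynomials $A_b$ and $Z_e$ of degree less than $d$ such that, for all its integer pairs,*

$$|C(b,e)-A_b(e)-Z_e(b)|\le\eta/4,$$

*and $|A_b|\le3DW$ on $[e_0,e_0+w]$. All the $A_b$ can be computed at frame $e_0$ in $O(gw)$ operations. Each $Z_e$ can be computed at frame $e$ in $O(1)$ further operations.*

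The decoder builds the IPR structures of a square when it reaches frame $e_0$. It queries them at frames $e_0,\dots,e_0+w-1$ and then frees them.

### 5.2 Cost of the one-pass decoder

**Theorem 2** *Fix $\varepsilon>0$ and the constants $(c_i)$. For every $W$-smooth model, all entrance costs $a_b$ and every $0<\eta\le1$, a deterministic algorithm outputs after each frame $e$, without looking ahead, an allowed start $\hat b$ and numbers $\hat V,\hat V_\Sigma$ such that*

$$a_{\hat b}+C(\hat b,e)\le\hat V\le V(e)+\eta,\qquad|\hat V_\Sigma-V_\Sigma(e)|\le\eta,$$

*or correctly reports that $V(e)=+\infty$. The first $N$ frames take $O(N(DW/\eta)^\varepsilon)$ operations. The algorithm keeps the last $2D$ frames and $O(D(DW/\eta)^\varepsilon)$ numbers.*

In particular, neither the amortized cost per frame nor the number of stored values grows with the length of the stream.

## 6 Confidence-based keyword spotting and decoding

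Consider a directed network with $J$ nodes and $E$ arcs, possibly with cycles. Each node carries a segment model and each arc a real cost. Each node also has a start cost and an end cost in $\mathbb R\cup\{+\infty\}$ at every boundary. A *hypothesis* is a walk in the network together with consecutive allowed segments, one for each visit to a node. Its cost is the sum of its segment, arc, start and end costs.

Recognition and forced alignment start at $0$ and end at $N$. KWS without filler models lets the first phone start, and the last phone end, anywhere at no cost.

**Theorem 3** *Fix $\varepsilon>0$, $c>0$ and the constants $(c_i)$. Suppose that all models in the network are $W$-smooth, with $W\le N^c$ and $D\le N$, and that some hypothesis has finite cost. One pass and a traceback, taking*

$$O(JN^{1+\varepsilon}+EN)$$

*operations, give a hypothesis whose cost is within $N^{-c}$ of the minimum. They also give $\log\sum\exp(-\mathrm{cost})$, summed over all hypotheses, to within $N^{-c}$.*

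The single normalization of [18] involves a Viterbi alignment inside the segment. For best paths, this can be accommodated with any smooth normalizing factor.

**Proposition 1** *Let $\mathrm{Vit}(b,e)$ be the Viterbi cost of $(b,e]$ in an HMM with $s$ states, whose emission, transition, entry and exit costs are $+\infty$ or at most $W$ in absolute value. Let $\omega>0$ be evaluable at unit cost, with $|\omega^{(j)}(\ell)|\le c_j\ell^{-j}$ on $[1,2D]$ for all $j\ge0$. The assertions of Theorem 2 about $V(e)$ remain true for the segment cost $C(b,e)+\omega(e-b)\,\mathrm{Vit}(b,e)$, with time and memory multiplied by $O(s^3)$.*

## 7 Limits of the approach

Some segment models divide a segment into regions and switch distributions abruptly between them [14]. Such models violate (2), and two regions already create a serious obstacle.

**Proposition 2** *Let $\varphi_n(u,\ell)=y_n$ for $u<1/2$ and $\varphi_n(u,\ell)=0$ otherwise. The $(\min,+)$-convolution of two integer sequences of length $m$, bounded by $H\ge1$, reduces in $O(m)$ operations to computing all $V(e)$ to within $1/3$, with $N=D=6m$ and $|y_n|\le5H$.*

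Extending Theorem 2 to one jump would thus give an almost linear algorithm for $(\min,+)$-convolution of polynomially bounded integers. The best known exponents for that problem are close to 2; see the discussion in [7].

Two further restrictions apply. Scores that are nonlinear in a statistic of the whole segment, such as likelihoods with a mean re-estimated on each segment, are in general not covered. Also, the constants of Section 4.1 are very large, and no experimental speed-up is claimed.

## 8 Conclusions

Smooth normalizations, duration laws and trajectories invalidate the Viterbi recursion, but they do not force a quadratic search. For polynomially bounded, smooth, frame-additive scores, both decoding and likelihood computation take $O(N^{1+\varepsilon})$ operations per model, in one pass and to inverse-polynomial precision.

It remains open whether the overhead can be made polylogarithmic for this whole class, and whether problem (4) can be solved exactly with overhead $m^\varepsilon$ for arbitrary real coefficients and every fixed degree.

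## Appendix

**Lemma 1** *(Interpolation.)*

*Proof.* Each Lagrange basis polynomial is a product of $d-1$ linear factors. On the interval, each factor is at most $r$ in absolute value and has slope at most $r/\lambda$ in absolute value. Hence $|P|\le dr^{d-1}\tau$ and $|P'|\le d(d-1)r^{d-1}\tau/\lambda$. □

**Lemma 2** *(There are few floors, and refinement preserves (5).)*

*Proof.* A $k$-floor has at least $2d-1$ witnessing parts. Taking every second one, assign to it $d$ pairwise non-adjacent witnessing parts. There are at most $r^d$ possible assignments.

Let $Q,Q'$ be $k$-floors with the same assignment. Each of the $d$ parts contains starts $b,b'$ with

$$Q(b)\ge h_k(b)-4\tau\ge Q'(b)-5\tau,\qquad Q'(b')\ge h_k(b')-4\tau\ge Q(b')-5\tau .$$

By continuity, it contains a real point at which $|Q-Q'|\le5\tau$. These $d$ points are pairwise at least $|I|/r$ apart, so Lemma 1 gives $|Q-Q'|\le5\mu\tau$ on $I$. Given $Q'$, each of the $d$ grid values of $Q$ therefore has at most $10\mu^2+1$ possibilities. This proves the bound $\Lambda_0$. A refined child is specified by $d$ pairs $(k,Q)$, so there are at most $\Lambda$ of them.

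Split children inherit (5). If $b$ goes to a refined child, the polynomial $A_b-G'(b,\cdot)$ has absolute value at most $4\tau+\tau/2$ at $t_{k_1},\dots,t_{k_d}$. These points are pairwise at least $|T|/r$ apart. By Lemma 1, the polynomial is bounded on $T$ by $5\mu\tau=M/\Gamma$. In a terminal tree the same bound at $t_1$ is immediate.

Finally, a floor has absolute value at most $M+5\tau\le6M$ at its witnesses, and hence at most $6\mu M$ on $I$. Since $M/\tau=\kappa$ is constant, only $O(1)$ grid polynomials obey this bound. Each can be tested in $O(|S|)$ operations. Distributing the starts among the children in increasing order also takes $O(|S|)$ operations and keeps all sets sorted. □

**Lemma 3** *(Served competitive starts are found.)*

*Proof.* Consider an internal node. For $b\in S$, apply Lemma 1 to $A_b-G(b,\cdot)$ at $d$ points of $T$ with spacing $|T|/d$. By (5), its derivative is at most $\mu M/|T|$ in absolute value. Since $|t-t_k|\le|T|/(2\mu\kappa)$, its values at $t$ and $t_k$ differ by at most $\tau/2$. Adding the rounding error gives

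$$|F(b)-f(b)|\le\tau\qquad(b\in S).$$

In a terminal tree this holds because $t=t_1$.

Let $b^*\in S$ be competitive, and put $f^*=\min_Sf$. Then

$$f(b^*)\le F(b^*)+\tau\le\min_SF+\Delta+\tau\le f^*+3\tau .$$

So the part containing $b^*$ is live.

Suppose now that the node is wide, that is, at least $2d-1$ parts are live. Round the values of $f^*-P$ at the $d$ grid points to multiples of $\tau/\mu$. By Lemma 1, the resulting grid polynomial $Q$ is within $\tau$ of $f^*-P$ on $I$. Thus $h_k-Q$ is within $\tau$ of $f-f^*$ on $S$. It is therefore at least $-\tau$ on $S$, and at most $4\tau$ wherever $f\le f^*+3\tau$. Hence $Q$ is a $k$-floor, and $b^*$ is $k$-supported.

Follow the path of a competitive start $b^*$ that is served in $T_k$. The search always follows a refinement. It follows a split at a narrow node, because the part of $b^*$ is live. At every split at a wide node, $b^*$ has received a $k$-charge. There are thus at most $\theta L$ such splits, and the test on $s$ succeeds at each of them. The search reaches the leaf of $b^*$. □

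**Lemma 4** *(Cost of one search.)*

*Proof.* A node is refined only if $M\ge\kappa\Delta\ge\Gamma\Delta$, so a path has at most $L'=\lfloor\log_\Gamma(H/\Delta)\rfloor$ refinements. It has at most $L$ splits.

Describe the path to a visited node by a word in the three letters *refine*, *narrow split* and *wide split*. There are at most $3^{L+L'+1}$ words. The letters allow at most $\Lambda$, $2d$ and $r$ choices of child respectively, and the last letter occurs at most $\theta L$ times. The number of visited nodes is therefore at most

$$3\,(3\Lambda)^{L'}(6d)^Lr^{\theta L}\le3\,\Gamma^{\theta L'}r^{2\theta L}\le3\,(H/\Delta)^\theta(rm)^{2\theta}.$$

It remains to find the live parts in $O(\log2m)$ operations. We use the following fact.

$(\ast)$ *A sorted subset of $\{0,\dots,m-1\}$ can be cut, in $O(\log2m)$ operations, into $O(1)$ consecutive runs on which a given polynomial $P$ of bounded degree is monotone.*

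For the full set of integers this follows by induction on the degree. The difference $P(b+1)-P(b)$ is monotone on $O(1)$ runs, and binary search finds its sign change in each. Further binary searches locate the resulting cuts in the subset.

The function $h_k$ takes at most $2\kappa+3$ values. During construction, we store for each $k$ the sorted subsets of $S$ with a given part and a given value of $h_k$. There are $O(1)$ such subsets. On each of them $f$ equals $P$ plus a constant, so $(\ast)$ gives its minimum. These minima determine the live parts. □

**Theorem 1** *(The search structure.)*

*Proof.* Consider one call of the recursive construction. When a panel contained in $U_b$ is processed, at least one of its windows is removed from $U_b$. So the final $U_b$ contains no panel. It therefore meets at most $2K-2$ strips, since any $2K-1$ strips include $K$ pairwise non-adjacent ones.

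A start thus occurs in at most $(2K)^j\le r^{\theta j}$ calls at depth $j\le L$, and in $O(m^\theta)$ calls altogether. In each call it enters $O(1)$ trees, because the number of panels is constant. In each tree it lies in at most $L+L'+1$ nodes. By Lemma 2, the construction takes $O(|B|m^\theta\log(2mH/\Delta))$ operations and space.

For each leaf and each window of its tree, store the sorted set of the starts in the leaf that the tree owns for that window. These sets, with the polynomials of their leaves, form the family.

Given a query, visit the at most $L+1$ calls whose interval contains $t$. In each, search every tree having a window that contains $t$. For each reported leaf, return the set stored for that window, if it is nonempty. By Lemma 4, this takes $O(m^{2\theta}(H/\Delta)^\theta\log^22m)$ operations. Both cost bounds follow from $\theta=\varepsilon/3$.

In a non-terminal call, a start is either passed to the strip containing $t$, or is owned by exactly one tree for the window containing $t$. These cases exclude each other. In a terminal call every start is owned. Hence each start has exactly one owner among the searched trees, and the returned sets are disjoint.

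An owned start is served, so Lemma 3 gives assertion 1. Assertion 2 follows from (5) and the definition of the leaves. □

**Lemma 5** *(Minima and sums.)*

*Proof.* We may assume $\varepsilon\le1$. We use two structures from Theorem 1, both with exponent $\varepsilon/2$. For a returned set $S$, write

$$P=G_S(\cdot,t)+Z,\qquad \rho_b=A_b-G_S(b,\cdot).$$

Then $F(b)=P(b)+\rho_b(t)$ and $|\rho_b(t)|\le\kappa\Delta$.

*Minimum.* Take $\Delta=\eta/(2\kappa)$. Minimize $P$ on each returned set by $(\ast)$, and keep the minimizer with the least $F$. One set contains an optimal start, so the error is at most $2\kappa\Delta=\eta$.

*Sum.* Take $\Delta=\log(4m/\eta)>1$, and replace $H$ by $H+\Delta$. The non-competitive starts contribute at most a fraction $m\exp(-\Delta)=\eta/4$ of the sum, so any of them may be omitted.

In a returned set, let $P^*=\min_SP$. Starts with $P(b)>P^*+(2\kappa+1)\Delta$ are not competitive, and we omit them. By $(\ast)$ and binary search, we obtain the others as $O(1)$ runs of $S$. On these runs,

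$$|F(b)-P^*|\le Y,\qquad\text{where }Y=(3\kappa+1)\Delta .$$

Let $\Psi$ be the Taylor polynomial of $\exp(-y)$ at $0$ of degree $\nu=\lceil8Y\rceil$. On $[-Y,Y]$ its relative error is at most

$$\exp(2Y)\,\frac{Y^{\nu+1}}{(\nu+1)!}\le\exp(-6Y)\le\eta/4 .$$

With a number of operations polynomial in $\nu$, compute the coefficients $\alpha_{ij}$ of the identity

$$\Psi\big(\rho+P(b)-P^*\big)=\sum_{i\le\nu,\ j\le d\nu}\alpha_{ij}\,\rho^ib^j$$

in the variables $\rho$ and $b$. During preprocessing, store along each set $S$ the prefix sums of the polynomials $t\mapsto\rho_b(t)^ib^j$. These do not depend on the query. The sum of $\Psi(F(b)-P^*)$ over a run then takes a number of operations polynomial in $\nu$. Multiply by $\exp(-P^*)$, and add over all runs and sets.

The result lies between $(1-\eta/4)^2$ and $1+\eta/4$ times the true sum, so its logarithm has error at most $\eta$. Since $\nu=O(\log(4m/\eta))$, all powers of $\nu$ are absorbed by the remaining exponent $\varepsilon/2$. □

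**Lemma 6** *(Polynomial form in a square.)*

*Proof.* The dyadic parent of a maximal good square is not good, which gives

$$e_0-b_0<(2g+3)w. \tag{6}$$

On the closure of a kept square with $w>1$ we have $e-b\ge gw$. Since the square contains an allowed pair, $gw\le D$, and so $e-b\le D+2w\le2D$ throughout.

For a frame $b_0<n<e_0+w$, let $f_n(b,e)$ be its summand in (1). Regard it as a function of real variables on the rectangle $\mathcal R_n$ of points in the closed square with $b\le n-\frac12\le e$. Both sides of $\mathcal R_n$ have positive length at most $w$. In the variables $(u,\ell)$,

$$\partial_b=\ell^{-1}\big((u-1)\partial_u-\ell\partial_\ell\big),\qquad\partial_e=\ell^{-1}\big(\ell\partial_\ell-u\partial_u\big).$$

By induction, a derivative of $f_n$ of order $d$ is $\ell^{-d}$ times a combination of the terms $\ell^j\partial_u^i\partial_\ell^j\varphi_n$, $i+j\le d$, whose coefficients are fixed polynomials in $u$. By (2), it is $O(W(gw)^{-d})$. So a Taylor polynomial of total degree less than $d$ approximates $f_n$ on $\mathcal R_n$ to within $O(Wg^{-d})$.

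Let $\pi_n$, of degree less than $d$ in each variable, interpolate $f_n$ on an equally spaced $d\times d$ grid spanning $\mathcal R_n$. Interpolation reproduces the Taylor polynomial, and its operator norm depends only on $d$. Hence $|f_n-\pi_n|=O(Wg^{-d})$ on $\mathcal R_n$. Define

$$A_b(t)=\sum_{n=b+1}^{e_0}\pi_n(b,t),\qquad Z_e(\beta)=\sum_{n=e_0+1}^{e}\pi_n(\beta,e).$$

For $t\in[e_0,e_0+w]$ and $\beta\in[b_0,b_0+w]$, every $\pi_n$ is evaluated inside $\mathcal R_n$. At most $2D$ terms occur, so the total error is $O(DWg^{-d})$. This is at most $\eta/4$ when $c_*$ is large enough. In the same way, $|A_b(t)|\le2DW+\eta/4\le3DW$.

Each $\pi_n$ costs $O(1)$ operations. By (6), suffix sums of their coefficient arrays give all the $A_b$ in $O(gw)$ operations. A running sum gives $Z_e$. □

**Theorem 2** *(One-pass decoding.)*

*Proof.* We may assume $\varepsilon\le1$. In kept squares of side 1 we evaluate (1) directly, which takes $O(g)$ operations by (6).

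*Construction.* In a larger kept square, the allowed starts for a given $e$ form an interval of integers. This is a disjoint union of $O(\log2w)$ dyadic blocks of $[b_0,b_0+w)$. At frame $e_0$, all entrance costs in the square are known, and we prepare every dyadic block that contains a finite one.

Let $a^*$ be the least entrance cost in the block. Discard the starts with

$$a_b>a^*+2DW+\log(8D/\eta).$$

A block is queried only when all its starts are allowed, and then $|C|\le DW$ on it. So the discarded starts do not affect its minimum. There are at most $D$ of them, and they change the logarithm of its sum by at most $\eta/8$.

After translating both coordinates, apply Lemma 5 to the remaining polynomials $a_b-a^*+A_b$. We use $m=w$, $H=5DW+\log(8D/\eta)$, precision $\eta/4$ and exponent $1/d$. Note that $mH/\eta=O(R^2)$.

*Output.* At frame $e$, query with $(e,Z_e)$ the blocks that partition the allowed starts in each current square, and add back $a^*$. Among the returned starts and those evaluated directly, let $\hat b$ have the least computed cost $v$. By Lemmas 5 and 6,

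$$a_{\hat b}+C(\hat b,e)\le v+\eta/4,\qquad v\le V(e)+\eta/2 .$$

We output $\hat V=v+\eta/4$.

The logarithm of each block sum has error at most $\eta/4+\eta/8+\eta/4$, from approximation, discarding and Lemma 5 respectively. Adding these sums and the directly evaluated terms preserves this bound and gives $\hat V_\Sigma$.

*Cost.* There are $O(\log2D)$ side lengths. For each side $w$, by (6), $O(g)$ squares begin at each positive multiple of $w$. Each costs $O(gw+wR^{2/d}\log2w)$ operations to prepare, and $O(R^{2/d}\log2w)$ per frame to query. The first $N$ frames therefore take

$$O\big(NR^{3/d}\log^2R\big)=O(NR^\varepsilon)$$

operations. The current squares of side $w>1$ occupy $O(gwR^{2/d}\log2w)$ numbers. Since $gw\le D$, the total over all sides is $O(DR^\varepsilon)$. Only the last $2D$ frames are needed to prepare a square. □

**Theorem 3** *(Networks.)*

*Proof.* Run Theorem 2 at every node, with $\eta=N^{-c-1}$ and exponent $\varepsilon/(2c+2)$. Since $DW/\eta\le N^{2c+2}$, each node takes $O(N^{1+\varepsilon})$ operations.

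The entrance cost $a_b$ of a node is the minimum of its start cost at $b$ and of the outputs of its predecessors at $b$, each increased by the arc cost. Forming these values takes $O((J+E)N)$ operations.

By induction on $e$, each output at $e$ exceeds the exact optimum for that node and boundary by at most $e\eta$. It is also at least the true cost of the partial hypothesis traced through the starts $\hat b$. Adding the end costs and minimizing gives a hypothesis within $N\eta=N^{-c}$ of the optimum.

For the sum, run a second copy with every minimum replaced by $-\log\sum\exp(-\,\cdot\,)$. This operation does not increase the largest additive error of its arguments, so the same induction applies. □

**Proposition 1** *(Viterbi alignment inside the segment.)*

*Proof.* Squares of side 1 are evaluated directly. In a larger square, frame $e_0$ belongs to every segment, so

$$\mathrm{Vit}(b,e)=\min_\sigma\{y_\sigma(b)+z_\sigma(e)\}.$$

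Here $y_\sigma(b)$ is the best cost of entering, emitting frames $b+1,\dots,e_0$ and being in state $\sigma$ at $e_0$. The term $z_\sigma(e)$ is the best cost of continuing from there and exiting after frame $e$. One backward and one forward recursion for each $\sigma$ give these values in $O(s^3)$ operations per frame spanned. Their finite values are $O(DW)$.

As in Lemma 6, $\omega(e-b)$ is within $O(g^{-d})$ of its interpolant $\tilde\omega(b,e)$ on the square. Since $\omega>0$, we may treat each $\sigma$ separately and take the least answer. Add $y_\sigma(b)\tilde\omega(b,t)$ to $A_b(t)$, and add $z_\sigma(e)\tilde\omega(\beta,e)$ to $Z_e(\beta)$. Omit the starts with $y_\sigma(b)=+\infty$ before defining $a^*$, and skip the query when $z_\sigma(e)=+\infty$.

The error is still $O(DWg^{-d})$, and all finite segment costs are $O(DW)$. The proof of Theorem 2 therefore applies once $c_*$, $H$ and the discarding threshold are enlarged by constant factors. □

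**Proposition 2** *(One jump.)*

*Proof.* Let the sequences be $\alpha_0,\dots,\alpha_{m-1}$ and $\beta_0,\dots,\beta_{m-1}$. Put $Y(0)=0$, $Y(2m-1+j)=\beta_j$ for $0\le j<m$, and $Y(n)=4H$ for all other $n\ge1$. Let $y_n=Y(n)-Y(n-1)$ and $D_0=1$. Then $|y_n|\le5H$, and

$$C(2i,2k)=Y(i+k)-Y(2i)\qquad(i<k).$$

Set $a_{2i}=\alpha_{m-1-i}+Y(2i)$ for $0\le i<m$, and let all other entrance costs be $+\infty$. For $0\le k\le2m-2$ we obtain

$$V(2m+2k)=\min_{0\le i<m}\{\alpha_i+Y(2m-1+k-i)\}.$$

The terms with $0\le k-i<m$ equal $\alpha_i+\beta_{k-i}\le2H$, and at least one such term exists. All other terms are at least $3H$. Hence $V(2m+2k)=\min_{i+j=k}(\alpha_i+\beta_j)$. This is an integer, so it is recovered by rounding. □
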